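# Facility Location with Service Installation Costs: A Short Proof via Tight Stars

Claude

*Autonomous unpublished manuscript*

**Abstract**

In facility location with service installation costs, each client requests one service and must be assigned to an open facility that offers it. A solution pays for opening facilities, for installing services at them, and for the client–facility distances, which form a metric. Shmoys, Swamy and Levi gave a primal-dual 6-approximation algorithm for instances whose facilities can be ordered so that the installation cost of every service is nondecreasing along the order.

We give a short, self-contained proof of this result, with a simpler algorithm. It raises one variable per client and then makes two passes over the clients. The analysis uses a single potential function. Under the same assumptions, it gives ratio 5 relative to the same linear program, even when the opening costs of our solution are counted five times.

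## 1 Introduction

An instance of *facility location with service installation costs* has a set $\mathcal F$ of facilities, a set $\mathcal D$ of clients and a set $\mathcal S$ of services. Client $j$ requests the service $g(j)\in\mathcal S$. Opening facility $i$ costs $f_i$, and installing service $l$ there costs $f_i^l$. Each client $j$ must be assigned to an open facility $i$ at which $g(j)$ is installed, at cost $c_{ij}$. The objective is to minimize the total of the three kinds of cost. All costs are nonnegative rationals, and $c$ is a metric on $\mathcal F\cup\mathcal D$.

Call an instance *ordered* if its facilities can be numbered so that
$$i\le i'\quad\Longrightarrow\quad f_i^l\le f_{i'}^l\quad\text{for every } l\in\mathcal S. \tag{1.1}$$
If such a numbering exists, sorting by $\sum_l f_i^l$ finds one. The opening costs are unrestricted.

**Applications and Related Work.** Shmoys, Swamy and Levi [11] introduced the problem as a model for stocking warehouses and for placing data in caches (see also [13]). They observed that it is as hard as set cover in general. Their main result is a 6-approximation algorithm for ordered instances, built on the algorithm of Jain and Vazirani [8] for uncapacitated facility location (UFL). We know of no simpler proof, and no smaller ratio, for general ordered instances.

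If $f_i^l$ does not depend on $i$, better ratios are known: 2.391 in [11], and 1.808 by Xu and Zhang [14]. Svitkina and Tardos [12] obtained a constant ratio for a hierarchical cost function shared by all facilities. For a shared monotone submodular cost function, the best ratio in the value-oracle model is $\Theta(\log\log|\mathcal D|)$ [1, 5]. These results do not cover general ordered instances.

**Our Results.** For ordered metric instances we give a deterministic polynomial-time algorithm whose opening cost $O$, installation cost $I$ and assignment cost $C$ satisfy
$$5O+I+C\le 5\cdot OPT_{LP}.$$
Here $OPT_{LP}$ is the value of the linear relaxation used in [11]. This implies the main result of [11], with 5 in place of 6. It also implies the inequality $6O+I+C\le 6\cdot OPT_{LP}$, for which [11, Section 5.1] sketches a second, more elaborate algorithm. We reach these bounds with a different algorithm, and make no new claim about the algorithms of [11]. The proof relies on no outside result.

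**Our Techniques.** The algorithm of [11] splits each client's budget into payments for opening and for installing, so its dual ascent has three families of variables and three kinds of event. It then computes independent sets for two dependence relations, using three sorting keys, and bounds the assignment cost in six cases. Its second algorithm uses four dependence relations. Much of this work goes into tracking which client has paid for what.

Two changes remove that bookkeeping. First, we never split a budget. We work with *stars*, each consisting of a facility and a set of clients, and we buy disjoint tight stars whole, services included. Second, we compute no independent sets for the services. We install a service whenever a client is too far from it. The installation then pays for itself by reducing the other distances, each truncated at five times the client's budget.

Several ingredients come from earlier work. The uniform ascent and the choice of a maximal conflict-free family are from [8]. From [11] we take the idea of making that choice in the order (1.1), and then installing a service at a nearby, earlier facility. Stars are used for UFL by Hochbaum [6] and Jain et al. [7], and our ascent is the progressive filling of max-min fairness [2]. Scanning with a distance threshold follows Mettu and Plaxton [10]. Paying for a purchase from the drop in assignment cost is familiar from greedy and local search algorithms [3, 7]. Our contribution is the two-pass algorithm and its analysis by the truncated potential (3.1).

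## 2 A Linear Program

Let $OPT_{LP}$ be the value of the following relaxation from [11]. It is at most the cost $OPT$ of an optimal solution.

$$\begin{aligned}
\min\quad&\sum_i f_iy_i+\sum_{i,l}f_i^ly_i^l+\sum_{i,j}c_{ij}x_{ij}&&\text{(P)}\\
\text{s.t.}\quad&\sum_i x_{ij}\ge1&&\forall j\\
&x_{ij}\le y_i,\qquad x_{ij}\le y_i^{g(j)}&&\forall i,j\\
&x,y\ge0.
\end{aligned}$$

A *star* is a pair $(i,A)$ with $i\in\mathcal F$ and $A\subseteq\mathcal D$. Its cost is that of serving $A$ from $i$:
$$\operatorname{cost}(i,A)=f_i+\sum_{l\in g(A)}f_i^l+\sum_{k\in A}c_{ik}.$$
For a vector of *budgets* $\alpha\in\mathbb R_{\ge0}^{\mathcal D}$, write $\alpha(A)=\sum_{k\in A}\alpha_k$. We call $\alpha$ *feasible* if $\alpha(A)\le\operatorname{cost}(i,A)$ for every star. A star is *tight* if equality holds. The next lemma is weak duality, which we verify by the usual threshold argument.

**Lemma 2.1.** *If $\alpha$ is feasible, then $\alpha(\mathcal D)\le OPT_{LP}$.*

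*Proof.* Take an optimal solution $(x,y)$ of (P). We may assume that all $x_{ij}\le1$. Draw $\tau$ uniformly from $(0,1]$ and let $X_i=\{j:x_{ij}\ge\tau\}$. Then $\Pr[j\in X_i]=x_{ij}$, $\Pr[X_i\ne\emptyset]\le y_i$ and $\Pr[l\in g(X_i)]\le y_i^l$. Hence
$$\alpha(\mathcal D)\le\sum_{i,j}\alpha_jx_{ij}=\mathrm E\Big[\sum_i\alpha(X_i)\Big]\le \mathrm E\Big[\sum_{i:X_i\neq\emptyset}\operatorname{cost}(i,X_i)\Big]\le OPT_{LP}.\qquad\square$$

## 3 A Primal-Dual Algorithm

Number the facilities so that (1.1) holds. Ties below are broken arbitrarily. At any point, let $d_k$ be the distance from client $k$ to the nearest open facility at which $g(k)$ is installed, with $d_k=\infty$ if there is none. These distances never increase.

**Raising budgets.** Start with $\alpha=0$ and all clients unfrozen. Repeat the following round until all clients are frozen. Raise the budgets of the unfrozen clients at equal rates as far as feasibility allows, possibly not at all. Now some tight star $(i,A)$ contains an unfrozen client. Freeze every unfrozen $j\in A$, and record $(i_j,A_j)=(i,A)$.

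**Opening facilities.** Scan the clients in nondecreasing order of $i_j$. If $A_j$ shares no client with a star bought so far, *buy* $(i_j,A_j)$: open $i_j$ and install there all services in $g(A_j)$. In either case $A_j$ now meets a bought star. Let $o(j)$ be the facility of one such star.

**Installing services.** Scan the clients in nondecreasing order of $\alpha_j$. If $d_j>5\alpha_j$, install $g(j)$ at $o(j)$.

**Assigning demands.** Send each client to its nearest open facility that offers its service.

### 3.1 Analysis

From here on $\alpha$ denotes the final budgets, which are feasible. All clients of $A_j$ are frozen by the end of the round that freezes $j$, so the star $(i_j,A_j)$ stays tight. Let $B_j=\{k\in A_j:g(k)=g(j)\}$, and note that $j\in B_j$.

**Lemma 3.1.** *Let $j$ be a client and $i=i_j$. Then*

*(a) $c_{ik}\le\alpha_k\le\alpha_j$ for all $k\in A_j$;*

*(b) $f_i^{g(j)}\le\sum_{k\in B_j}(\alpha_k-c_{ik})$.*

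*Proof.* Each $k\in A_j$ freezes no later than $j$, so $\alpha_k\le\alpha_j$. For any $B\subseteq A_j$, tightness and feasibility give
$$\alpha(B)=\alpha(A_j)-\alpha(A_j\setminus B)\ge\operatorname{cost}(i,A_j)-\operatorname{cost}(i,A_j\setminus B).$$
Take $B=\{k\}$ for the rest of (a), and $B=B_j$ for (b). $\square$

**Lemma 3.2.** *For every client $j$ we have $o(j)\le i_j$ and $c_{i_j\,o(j)}\le2\alpha_j$.*

*Proof.* The star defining $o(j)$ was bought no later than $j$'s turn in the first scan, so $o(j)\le i_j$. It shares a client $k$ with $A_j$. By Lemma 3.1(a), applied to both stars, $k$ is within $\alpha_k\le\alpha_j$ of both $i_j$ and $o(j)$. $\square$

In particular, $j$ is within $3\alpha_j$ of $o(j)$. So **$d_j\le5\alpha_j$ holds once $j$ has had its turn in the second scan**, and the algorithm returns a feasible solution.

To bound its cost, let $O$ and $I$ be the opening and installation costs incurred so far, and define
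$$\Phi=5O+I+\sum_{k\in\mathcal D}\min(d_k,5\alpha_k). \tag{3.1}$$

**Lemma 3.3.** *After the first scan, $\Phi\le5\alpha(\mathcal D)$.*

*Proof.* Let $D'$ be the set of clients in bought stars. These stars are tight and have disjoint client sets, so $O+I+\sum_{k\in D'}d_k\le\alpha(D')$. Hence $\Phi\le5\alpha(D')+5\alpha(\mathcal D\setminus D')$. $\square$

**Lemma 3.4.** *The second scan never increases $\Phi$.*

*Proof.* Suppose that client $j$ causes $l=g(j)$ to be installed at $o(j)$. Let $i=i_j$ and $k\in B_j$. Since $j$ and $k$ request the same service, just before the installation we have
$$5\alpha_j<d_j\le c_{ij}+c_{ik}+d_k\le\alpha_j+c_{ik}+d_k.$$
Thus $d_k>4\alpha_j-c_{ik}$. Either $k$ has already had its turn, so that $5\alpha_k\ge d_k$, or it has not, so that $5\alpha_k\ge5\alpha_j$. In both cases
$$\min(d_k,5\alpha_k)\ge4\alpha_j-c_{ik}.$$
After the installation, $d_k\le c_{ik}+2\alpha_j$ by Lemma 3.2. So the term of $k$ in $\Phi$ falls by at least $2(\alpha_j-c_{ik})$, which is at least $\alpha_k-c_{ik}$ by Lemma 3.1(a).

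By Lemma 3.1(b), the terms of $B_j$ together fall by at least $f_i^l$, and no other client's term rises. Meanwhile $I$ rises by $f^l_{o(j)}$, which is at most $f_i^l$ by (1.1), because $o(j)\le i$. $\square$

It remains to check the running time, since there are exponentially many stars. We use the standard iteration for ratio problems [4].

**Lemma 3.5.** *The algorithm can be implemented in polynomial time.*

*Proof.* Only the raising of budgets needs comment, and it has at most $|\mathcal D|$ rounds. Consider a round in which the unfrozen budgets start at $t_0$, and suppose that we set them all to $t\ge t_0$.

For a fixed $i$, the excess $\alpha(A)-\operatorname{cost}(i,A)$ separates over the services. It is therefore maximized by the following set $M_i(t)$: for each service $l$, take the clients $k$ with $g(k)=l$ and $\alpha_k>c_{ik}$ if their values $\alpha_k-c_{ik}$ sum to more than $f_i^l$, and otherwise take none of them. As $t$ decreases, $M_i(t)$ can only shrink.

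Start with any star $(i,\{j\})$ with $j$ unfrozen, and the value $t\ge t_0$ that makes it tight. While some star $(i,M_i(t))$ has positive excess, select it and lower $t$ until it is tight. No star has positive excess at $t_0$, so the selected star contains an unfrozen client and $t$ stays at least $t_0$. No star is selected twice, and each $M_i(t)$ takes at most $|\mathcal D|$ nonempty values. So after at most $|\mathcal F||\mathcal D|$ steps the budgets are feasible, and the last star is tight and contains an unfrozen client. This completes the round.

Each value of $t$ is a sum of input costs, minus some frozen budgets, divided by a positive integer at most $|\mathcal D|$. If the input is scaled to integers, the budgets in round $r$ therefore have a common denominator at most $|\mathcal D|^r$. All numbers thus have polynomial length. $\square$

**Theorem 3.1.** *On every ordered metric instance, the algorithm returns in polynomial time a solution whose opening, installation and assignment costs satisfy*
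$$5O+I+C\le5\alpha(\mathcal D)\le5\cdot OPT_{LP}\le 5\cdot OPT.$$
*In particular, it is a 5-approximation algorithm for these instances.*

*Proof.* At the end, $d_k\le5\alpha_k$ for all $k$, so $\Phi=5O+I+C$. Apply Lemmas 3.3, 3.4, 2.1 and 3.5. $\square$

The theorem gives $O\le OPT_{LP}$, and adding this to its inequality yields $6O+I+C\le6\cdot OPT_{LP}$.

## 4 Extensions

**Arbitrary Demands.** As in [11], each client $k$ may have a rational demand $w_k>0$ that multiplies its assignment cost. Redefine $\alpha(A)=\sum_{k\in A}w_k\alpha_k$. Multiply the term of client $k$ by $w_k$ in the objective of (P), in $\operatorname{cost}(i,A)$, in Lemma 3.1(b), in $\Phi$, and in the sum that defines $M_i(t)$. The two scans are unchanged and the same proofs apply. In Lemma 3.5 the divisors become sums of demands, so the numbers still have polynomial length. Hence Theorem 3.1 holds for ordered metric instances with demands.

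**Approximate Orderings.** The proof of Lemma 3.4 has a factor of 2 to spare. Suppose that a metric instance comes with a numbering such that $f_i^l\le\lambda f_{i'}^l$ for all $i\le i'$ and all $l$, where $\lambda\ge2$. Replace 5 by $\lambda+3$ in the algorithm and in $\Phi$. In Lemma 3.4, the term of $k\in B_j$ now falls from at least $(\lambda+2)\alpha_j-c_{ik}$ to at most $c_{ik}+2\alpha_j$. This is a drop of at least
$$\lambda\alpha_j-2c_{ik}\ge\lambda(\alpha_k-c_{ik}).$$
The total drop is at least $\lambda f_i^l\ge f_{o(j)}^l$, so the algorithm is a $(\lambda+3)$-approximation. In particular, the ratio is still 5 when the given numbering violates (1.1) by a factor of at most 2.

The threshold argument of Lemma 2.1 is the one underlying the Lovász extension [9], and it does not use the ordering. The only use of (1.1) in the analysis is the last line of the proof of Lemma 3.4.

## References

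[1] F. Abbasi, M. Adamczyk, M. Bosch-Calvo, J. Byrka, F. Grandoni, K. Sornat and A. Tinguely. An $O(\log\log n)$-approximation for submodular facility location. In *Proceedings of ICALP*, 2024. arXiv:2211.05474.

[2] D. Bertsekas and R. Gallager. *Data Networks*, 2nd edition. Prentice Hall, 1992.

[3] M. Charikar and S. Guha. Improved combinatorial algorithms for facility location problems. *SIAM Journal on Computing*, 34:803–824, 2005.

[4] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13:492–498, 1967.

[5] A. N. Elmachtoub, B. Natura and M. Neuwohner. Settling the approximability of submodular facility location. arXiv:2610.18828, 2026.

[6] D. S. Hochbaum. Heuristics for the fixed cost median problem. *Mathematical Programming*, 22:148–162, 1982.

[7] K. Jain, M. Mahdian, E. Markakis, A. Saberi and V. V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *Journal of the ACM*, 50:795–824, 2003.

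[8] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48:274–296, 2001.

[9] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[10] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32:816–832, 2003.

[11] D. B. Shmoys, C. Swamy and R. Levi. Facility location with service installation costs. In *Proceedings of the 15th Annual ACM-SIAM Symposium on Discrete Algorithms*, 2004.

[12] Z. Svitkina and É. Tardos. Facility location with hierarchical facility costs. *ACM Transactions on Algorithms*, 6(2), 2010.

[13] C. Swamy. *Approximation Algorithms for Clustering Problems*. PhD thesis, Cornell University, 2004.

[14] D. Xu and S. Zhang. Approximation algorithm for facility location with service installation costs. *Operations Research Letters*, 36:46–50, 2008.
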